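\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Inertia against regularization: the cost of vanishing dual momentum in bilevel variational inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the Bregman inertial regularized extragradient method of Chen, Hori and Fukuda, and ask how fast its inertial parameter $\alpha_k$ must vanish relative to its regularization parameter $\eta_k$. We show that feasibility is always attained, but that inertia adds to the optimality gap a term proportional to $n\sum_{j<k}\alpha_j/\sum_{j<k}\eta_j$, where $n$ is the dimension. The bound requires neither a summability condition on the iterates nor a finite Bregman diameter. For power-law parameters it is sharp, and the normalized leading constant lies between $n-3$ and $n+1$. When $\eta_k$ is a power law and $\alpha_k/\eta_k$ is monotone, the method solves every instance if and only if $\alpha_k/\eta_k\to0$. Otherwise, with the entropy, its averages can converge to the worst lower-level solution of a planar problem with constant operators. Finally, we give a modified momentum, identical to the original one on products of simplices, whose cost is of second order and independent of the dimension.
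\end{abstract}

\section{Introduction}

Let $X\subset\R^n$ be compact and convex, and let $F$ and $H$ be monotone operators on $X$. The bilevel variational inequality problem is to
\begin{equation}\label{eq:prob}
\text{find } x\in Q \text{ such that } \ip{H(x)}{z-x}\ge0 \text{ for all } z\in Q,
\end{equation}
where
\[
Q:=\{x\in X \mid \ip{F(x)}{y-x}\ge0 \text{ for all } y\in X\}.
\]
Typically $Q$ is a set of equilibria and $H$ expresses a preference among them.

A standard way to solve \eqref{eq:prob} is to apply the extragradient method \cite{Kor} to $F+\eta_kH$ with $\eta_k\to0$. For $\eta_k=\eta_0(k+1)^{-b}$ and $0<b<1$, Samadi and Yousefian \cite{SY} obtained a feasibility gap of $O(k^{-b})$ and an optimality gap of $O(k^{b-1})$. Alves, Chen and Fukuda \cite{ACF} added the inertial step of \cite{AA}. Other recent methods use momentum in Hilbert spaces \cite{BCCH,CMS}, or Bregman distances without inertial extrapolation \cite{DSSS}.

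Chen, Hori and Fukuda \cite{CHF} combined inertia with the Bregman distance of a kernel $\omega$. They center each extragradient step at the point $w_k$ given by
\begin{equation}\label{eq:dual}
\nabla\omega(w_k)=\nabla\omega(x_k)+\alpha_kd_k,\qquad d_k:=\nabla\omega(x_k)-\nabla\omega(x_{k-1}).
\end{equation}
They recover the above rates when $\alpha_k/\eta_k$ is nonincreasing, the Bregman diameter of $X$ is finite, and $\sum_k\alpha_k\|d_k\|^2/\eta_k<\infty$. For the entropy, which is their main example, the diameter is infinite as soon as $X$ meets the boundary of the orthant. The summability condition involves the iterates, so it is not clear which parameter sequences may be fixed in advance. Their experiments use
\begin{equation}\label{eq:exp}
\alpha_k=0.5/\sqrt{k+1},\qquad \eta_k=0.1/\sqrt{k+1}.
\end{equation}

The method thus contains two vanishing perturbations, and the selection is supposed to be made by only one of them. This raises the question that we answer here:
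\begin{quote}
\emph{Can vanishing inertia overrule vanishing regularization, and how small must $\alpha_k$ be relative to $\eta_k$ to prevent this?}
\end{quote}

It can, through the following mechanism. In $T$ entropic steps of size $\lambda$, the operator $F$ may push a coordinate down to $e^{-\lambda T}$. Suppose that a constraint then lifts this coordinate to a negative power of $T$. The move is negligible in the primal space, but has length about $\lambda T$ in the dual space. Inertia repeats a fraction $\alpha_k$ of it, and $\eta_kH$ needs about $T\alpha_k/\eta_k$ steps to undo the effect. We show that almost all coordinates can do this in turn, and that nothing worse can happen for any kernel.

The sensitivity of entropic mirror descent to small coordinates has been used before in lower bounds for varying stepsizes \cite{OP}, inexact updates \cite{Sch} and perturbed starting points \cite{VSSK}. To our knowledge, the competition between inertia and regularization in \eqref{eq:dual} has not been studied.

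\medskip
\noindent{\bf Main contributions.} Write $A_k:=\sum_{j<k}\alpha_j$ and $E_k:=\sum_{j<k}\eta_j$.
\begin{itemize}
\item \textbf{Bounds for Every Vanishing Inertia.} For every kernel, the feasibility gap of the $\eta$-weighted mean tends to zero, and its optimality gap is $O((1+nA_k)/E_k)$ (Theorem~\ref{th:upper}). None of the three hypotheses of \cite{CHF} listed above is needed. The main tool is a bound on the length of the dual trajectory (Lemma~\ref{lem:length}).
\item \textbf{A Matching Lower Bound.} If $\alpha_k$ and $\eta_k$ decay like $k^{-a}$ and $k^{-b}$ with $b<a<1$, the normalized worst-case optimality gap is asymptotically between $(n-3)A_k/E_k$ and $(n+1)A_k/E_k$ (Theorem~\ref{th:sharp}).
\item \textbf{An Exact Condition for Selection.} If $\alpha_k/\eta_k$ stays away from zero, as in \eqref{eq:exp}, the averages can converge to the worst point of $Q$ (Theorem~\ref{th:wrong}). This gives a necessary and sufficient condition (Corollary~\ref{cor:iff}).
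\item \textbf{A Cheaper Momentum.} Removing the reaction of the constraints from $d_k$ replaces $nA_k$ by $\sum_{j<k}\alpha_j(\alpha_j+\eta_j)$ (Theorem~\ref{th:bounded}). The choice \eqref{eq:exp} is then valid for every $X$ and $\omega$.
\end{itemize}

\noindent{\bf Organization of the paper.} Section~\ref{sec:pre} collects notation and two classical facts. Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:conv} contains the upper bounds and Section~\ref{sec:lower} the worst-case instances. Section~\ref{sec:concl} concludes.

\section{General notation and preliminaries}\label{sec:pre}

We use the Euclidean norm $\|\cdot\|$ and write $t^+:=\max\{t,0\}$. The \emph{width} of $X$ along $g\in\R^n$ is the seminorm
\[
|g|_X:=\max_{x,x'\in X}\ip{g}{x-x'}.
\]
The feasibility and optimality gaps are
\[
\Gap(z,F,X):=\sup_{x\in X}\ip{F(x)}{z-x},\qquad \Gap(z,H,Q):=\sup_{x\in Q}\ip{H(x)}{z-x}.
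\]
The Bregman distance of $\omega$ is $D(x,y):=\omega(x)-\omega(y)-\ip{\nabla\omega(y)}{x-y}$. We set $X^\circ:=X\cap\operatorname{int}\dom\omega$.

\begin{assumption}\label{as:kernel}
The kernel $\omega$ is of Legendre type with $\dom\omega^*=\R^n$. The set $X\subset\dom\omega$ is compact and convex, and $X^\circ\neq\emptyset$. For some $\mu>0$, we have $D(x,y)\ge\frac\mu2\|x-y\|^2$ for all $x\in X$ and $y\in X^\circ$.
\end{assumption}

The entropy $\omega(x)=\sum_ix_i\ln x_i$ satisfies this on every compact convex subset of $\R^n_+$ that contains a positive point. For $z\in\operatorname{int}\dom\omega$ and $\xi\in\R^n$, let
\[
\prox_\xi(z):=\argmin_{x\in X}\{\ip{\xi}{x}+D(x,z)\}.
\]
This is the Bregman projection of $\nabla\omega^*(\nabla\omega(z)-\xi)$ onto $X$. It exists, is unique and lies in $X^\circ$ \cite[Theorem~3.12]{BB}.

\begin{lemma}[{\cite[Lemmas 3.1 and 3.2]{CT}}]\label{lem:three}
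Let $z_+=\prox_\xi(z)$ and $x\in X$. Then $\ip{\xi+\nabla\omega(z_+)-\nabla\omega(z)}{x-z_+}\ge0$. Equivalently,
\[
\ip{\xi}{z_+-x}\le D(x,z)-D(z_+,z)-D(x,z_+).
\]
\end{lemma}

Let $x^c$ be the centroid of $X$ in its affine hull. The Minkowski--Radon inequality states that $x^c-X\subset n(X-x^c)$; see \cite{Gr}. We use it in the following form.

\begin{lemma}\label{lem:mink}
If an affine function $\ell$ satisfies $\ell\le\beta$ on $X$, then $|\nabla\ell|_X\le(n+1)(\beta-\ell(x^c))$.
\end{lemma}

\begin{proof}
Let $x$ minimize $\ell$ on $X$, and let $x':=x^c-(x-x^c)/n\in X$. Then $(n+1)\ell(x^c)=\ell(x)+n\ell(x')\le\ell(x)+n\beta$. Hence $|\nabla\ell|_X\le\beta-\ell(x)\le(n+1)(\beta-\ell(x^c))$.
\end{proof}

\section{The algorithm}\label{sec:alg}

\begin{assumption}\label{as:prob}
The operators $F,H\colon X\to\R^n$ are monotone and Lipschitz continuous, with constants $L_F,L_H\ge0$. The starting point $x_0\in X^\circ$ satisfies $R:=\sup_{x\in X}D(x,x_0)<\infty$. The stepsize $\lambda>0$ satisfies $\theta:=\lambda(L_F+\eta_0L_H)/\mu\le1$.
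\end{assumption}

\begin{assumption}\label{as:par}
The sequences $\alpha_k\in[0,1/2]$ and $\eta_k>0$ are nonincreasing and tend to zero, and $E_k\to\infty$.
\end{assumption}

These assumptions are in force throughout. An \emph{instance} is a tuple $(\omega,X,F,H,x_0)$ satisfying Assumptions~\ref{as:kernel} and~\ref{as:prob}. The set $Q$ and the solution set $X^\star$ of \eqref{eq:prob} are then nonempty, compact and convex. We write
\[
G_k:=F+\eta_kH,\quad M_F:=\max_{y\in X}|F(y)|_X,\quad M_H:=\max_{y\in X}|H(y)|_X,\quad M:=M_F+\eta_0M_H.
\]

\begin{algo}\label{alg}
Set $x_{-1}=x_0$ and $m_0=0$. For $k=0,1,\dots$, compute
\begin{align*}
w_k&=\nabla\omega^*(\nabla\omega(x_k)+\alpha_km_k), & w_k'&=\prox_0(w_k),\\
y_k&=\prox_{\lambda G_k(w_k')}(w_k), & x_{k+1}&=\prox_{\lambda G_k(y_k)}(w_k),
\end{align*}
and update the momentum by one of the following rules:
\[
\text{(I)}\quad m_{k+1}=d_{k+1},\qquad\qquad \text{(II)}\quad m_{k+1}=\alpha_km_k-\lambda G_k(y_k).
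\]
\end{algo}

Rule (I) is the method of \cite{CHF} with a constant stepsize, where the auxiliary set onto which $w_k$ is projected is taken to be $X$. We use this rule unless stated otherwise. Rule (II) is discussed in Section~\ref{sec:bounded}. Under both rules,
\begin{equation}\label{eq:xi}
x_{k+1}=\prox_{\xi_k}(x_k),\qquad \xi_k:=\lambda G_k(y_k)-\alpha_km_k.
\end{equation}
We consider the uniform mean of \cite{CHF} and the $\eta$-weighted mean used in \cite{BCCH,CMS}:
\[
\bar y_k:=\frac1k\sum_{j<k}y_j,\qquad \hat y_k:=\frac1{E_k}\sum_{j<k}\eta_jy_j.
\]

\section{Convergence analysis}\label{sec:conv}

Let $\varphi_k(x):=D(x,x_k)$. We call a constant \emph{uniform} if it depends only on $n$, $\lambda$, the sequences $(\alpha_k)$ and $(\eta_k)$, upper bounds for $R$, $M_F$ and $M_H$, and the tolerance $\eps$ when one is present.

\subsection{General convergence properties}

We start from the usual mirror-prox estimate \cite{Nem,CHF}, keeping the inertial term linear in $m_k$.

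\begin{proposition}\label{prop:step}
Let $S_k:=D(w_k',x_k)+D(y_k,w_k')+D(x_{k+1},y_k)$. Under either rule, for all $x\in X$,
\begin{equation}\label{eq:step}
\lambda\ip{G_k(y_k)}{y_k-x}\le\varphi_k(x)-\varphi_{k+1}(x)+\alpha_k\ip{m_k}{w_k'-x}-(1-\theta)S_k.
\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:three} gives
\begin{align*}
\lambda\ip{G_k(y_k)}{x_{k+1}-x}&\le D(x,w_k)-D(x_{k+1},w_k)-\varphi_{k+1}(x),\\
\lambda\ip{G_k(w_k')}{y_k-x_{k+1}}&\le D(x_{k+1},w_k)-D(y_k,w_k)-D(x_{k+1},y_k),\\
0&\le D(y_k,w_k)-D(w_k',w_k)-D(y_k,w_k').
\end{align*}
Moreover,
\[
\lambda\ip{G_k(y_k)-G_k(w_k')}{y_k-x_{k+1}}\le\theta\mu\|y_k-w_k'\|\,\|y_k-x_{k+1}\|\le\theta\big(D(y_k,w_k')+D(x_{k+1},y_k)\big).
\]
Add the four inequalities and use the identity
\[
D(x,w_k)-D(w_k',w_k)=\varphi_k(x)-D(w_k',x_k)+\alpha_k\ip{m_k}{w_k'-x}.\qedhere
\]
\end{proof}

The inertial term in \eqref{eq:step} is at most $\alpha_k|m_k|_X$. Under rule (I), a single width $|d_k|_X$ can be of order $k$. The next lemma shows that the widths are nevertheless bounded on average, because a long dual step forces a comparable decrease of $\varphi_k(x^c)$.

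\begin{lemma}[Length of the dual trajectory]\label{lem:length}
For each $\eps>0$ there is a uniform constant $C$ such that, for every nonnegative nonincreasing sequence $(\beta_j)$ and every $k\ge1$,
\begin{equation}\label{eq:length}
\sum_{j<k}\beta_j|d_j|_X\le C\beta_0+\lambda\big((n+1)M_F+\eps\big)\sum_{j<k}\beta_j.
\end{equation}
If $(n+1)\alpha_0\le1/2$, the left-hand side is also at most $2(n+1)\big(\beta_0R+\lambda M\sum_{j<k}\beta_j\big)$.
\end{lemma}

\begin{proof}
The function $\varphi_{j+1}-\varphi_j$ is affine with gradient $-d_{j+1}$. By \eqref{eq:xi} and Lemma~\ref{lem:three}, for $x\in X$,
\begin{equation}\label{eq:incr}
\varphi_{j+1}(x)-\varphi_j(x)\le\ip{\xi_j}{x-x_{j+1}}\le\alpha_j|d_j|_X+\lambda(M_F+\eta_jM_H).
\end{equation}
Lemma~\ref{lem:mink} therefore yields
\begin{equation}\label{eq:rec}
|d_{j+1}|_X\le(n+1)\Big(\alpha_j|d_j|_X+\lambda(M_F+\eta_jM_H)+\varphi_j(x^c)-\varphi_{j+1}(x^c)\Big).
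\end{equation}
Put $Z_j:=|d_j|_X+(n+1)\varphi_j(x^c)$. Then $Z_0\le(n+1)R$ and $Z_{j+1}\le(n+1)(Z_j+\lambda M)$. Thus, for each fixed $j$, the number $Z_j$ is bounded by a uniform constant.

Let $i<k$. Multiply \eqref{eq:rec} by $\beta_{j+1}$ and sum over $i\le j\le k-2$. We have $\beta_{j+1}\alpha_j\le\alpha_i\beta_j$. Since $\varphi_j\ge0$ and $(\beta_j)$ is nonincreasing, the terms $\beta_{j+1}(\varphi_j(x^c)-\varphi_{j+1}(x^c))$ sum to at most $\beta_i\varphi_i(x^c)$. Hence
\[
\big(1-(n+1)\alpha_i\big)\sum_{j=i}^{k-1}\beta_j|d_j|_X\le\beta_iZ_i+(n+1)\lambda(M_F+\eta_iM_H)\sum_{j<k}\beta_j.
\]
Taking $i=0$ proves the second claim. For the first, choose $i$ so large that $(n+1)\alpha_i\le1/2$ and
\[
\frac{(n+1)(M_F+\eta_iM_H)}{1-(n+1)\alpha_i}\le(n+1)M_F+\eps.
\]
This index can be chosen uniformly, and the terms with $j<i$ contribute at most $\beta_0\sum_{j<i}Z_j$.
\end{proof}

\begin{theorem}\label{th:upper}
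Let $\eps>0$ and $\kappa:=(n+1)M_F+\eps$. There is a uniform constant $C$ such that the following statements hold for all $k\ge1$.
\begin{description}
\item[(a) Feasibility:]
\[
\Gap(\bar y_k,F,X)\le\frac{C+\kappa A_k+M_HE_k}{k},\qquad
\Gap(\hat y_k,F,X)\le\frac{C+\sum_{j<k}\eta_j(\kappa\alpha_j+M_H\eta_j)}{E_k}.
\]
\item[(b) Optimality:]
\[
\Gap(\hat y_k,H,Q)\le\frac{C+\kappa A_k}{E_k}.
\]
If $(n+1)\alpha_0\le1/2$, the numerator may be replaced by $2R/\lambda+2(n+1)MA_k$.
\item[(c) Growth:] $\varphi_k(x)\le Ck$ for all $x\in X$.
\end{description}
\end{theorem}

\begin{proof}
(a) For $x\in X$, the monotonicity of $F$ and \eqref{eq:step} give
\[
\lambda\ip{F(x)}{y_j-x}\le\varphi_j(x)-\varphi_{j+1}(x)+\alpha_j|d_j|_X+\lambda\eta_jM_H.
\]
Sum over $j<k$, with weights $1$ or $\eta_j$. The differences of $\varphi_j$ contribute at most $R$ or $\eta_0R$, respectively. Then apply \eqref{eq:length} with $\beta_j=\alpha_j$ or $\beta_j=\alpha_j\eta_j$.

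(b) For $x\in Q$ we have $\ip{F(y_j)}{y_j-x}\ge\ip{F(x)}{y_j-x}\ge0$. The monotonicity of $H$ and \eqref{eq:step} give
\[
\lambda\eta_j\ip{H(x)}{y_j-x}\le\varphi_j(x)-\varphi_{j+1}(x)+\alpha_j|d_j|_X.
\]
Sum over $j<k$ and apply Lemma~\ref{lem:length} with $\beta_j=\alpha_j$.

(c) Sum \eqref{eq:incr} and apply \eqref{eq:length} with $\beta_j=\alpha_j$.
\end{proof}

\begin{corollary}\label{cor:select}
We always have $\dist(\bar y_k,Q)\to0$ and $\dist(\hat y_k,Q)\to0$. If $A_k/E_k\to0$, then $\dist(\hat y_k,X^\star)\to0$.
\end{corollary}

\begin{proof}
The bounds in Theorem~\ref{th:upper}(a) tend to zero, and the gap functions are lower semicontinuous. Hence every cluster point $z$ of either sequence has $\Gap(z,F,X)\le0$, and so $z\in Q$ by Minty's lemma. If $A_k/E_k\to0$, the cluster points of $(\hat y_k)$ also have $\Gap(z,H,Q)\le0$, and Minty's lemma on $Q$ gives $z\in X^\star$.
\end{proof}

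\subsection{Iteration complexity with bounded momentum}\label{sec:bounded}

The cost of inertia drops to second order when the momentum has no large jumps. Rule (II) guarantees this by accumulating only operator values, as the first moment of Adam-type methods does. The recursion for $\ip{m_k}{x_k-x}$ in the next proof is adapted from the analysis of those methods in \cite{AMMC}.

\begin{theorem}\label{th:bounded}
Consider either rule, with $\theta<1$. Suppose that $\lambda\|G_k(y_k)\|\le B$ and $\ip{m_k}{x-x'}\le2B\|x-x'\|$ for all $k$ and all $x,x'\in X$. Then
\begin{equation}\label{eq:second}
\Gap(\hat y_k,H,Q)\le\frac1{\lambda E_k}\Big(R+\frac{54B^2}{(1-\theta)\mu}\sum_{j<k}\alpha_j^2+2\lambda M_H\sum_{j<k}\alpha_j\eta_j\Big).
\end{equation}
Such a constant $B$ exists in each of the following cases:
\begin{enumerate}
\item[(a)] rule (II), with $B=\lambda\max_X(\|F\|+\eta_0\|H\|)$;
\item[(b)] rule (I), if the Bregman diameter $\sup_{X\times X^\circ}D$ is finite;
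\item[(c)] rule (I), if $X$ is a polytope and $\omega$ is separable.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x\in Q$ and put
\[
\psi_j:=\ip{m_j}{x_j-x}^+,\qquad \ell_j:=\|w_j'-x_j\|+\|y_j-w_j'\|+\|x_{j+1}-y_j\|.
\]
Then $S_j\ge\mu\ell_j^2/6$. We have $\ip{m_{j+1}}{x_{j+1}-x}\le-\ip{\xi_j}{x_{j+1}-x}$. This is an identity under rule (II), and it follows from Lemma~\ref{lem:three} under rule (I). Since $\ip{G_j(y_j)}{y_j-x}\ge-\eta_jM_H$ and $\alpha_j\le1/2$, we obtain
\[
\psi_{j+1}\le\tfrac12\psi_j+2B\ell_j+\lambda\eta_jM_H.
\]
As $\psi_0=0$ and $\alpha_{j+1}\le\alpha_j$, this implies
\[
\sum_{j<k}\alpha_j\psi_j\le\sum_{j<k}\alpha_j(4B\ell_j+2\lambda\eta_jM_H).
\]
Also $\ip{m_j}{w_j'-x}\le\psi_j+2B\ell_j$. Summing \eqref{eq:step} as in Theorem~\ref{th:upper}(b) now gives
\[
\lambda E_k\ip{H(x)}{\hat y_k-x}\le R+2\lambda M_H\sum_{j<k}\alpha_j\eta_j+\sum_{j<k}\Big(6B\alpha_j\ell_j-\frac{(1-\theta)\mu}{6}\ell_j^2\Big).
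\]
Maximizing over each $\ell_j$ proves \eqref{eq:second}.

(a) Induction gives $\|m_k\|\le2B$.

(b) The affine functions $\varphi_k-\varphi_{k-1}$ are bounded on $X$ independently of $k$, so $|d_k|_X$ is bounded. This suffices because $X-X$ contains a ball around the origin in its linear span.

(c) We claim that $\|d_{k+1}\|\le\chi\|\xi_k\|$ for some $\chi$ and all $k$; the argument is in the spirit of \cite{St}. Otherwise $\|\xi_k\|/\|d_{k+1}\|\to0$ along a sequence of indices. We may assume that, along this sequence, the normal cone $K$ of $X$ at $x_{k+1}$ and the sign pattern of $d_{k+1}$ are constant, and that $d_{k+1}/\|d_{k+1}\|\to\bar d$. By Lemma~\ref{lem:three}, $-(d_{k+1}+\xi_k)\in K$, so $-\bar d\in K$. Thus $\ip{\bar d}{x_{k+1}-x_k}\le0$ for every index in the sequence. By separability, $x_{k+1}-x_k$ has the same sign pattern as $d_{k+1}$, so this inner product is positive. This contradiction proves the claim. Since $\|\xi_k\|\le\alpha_k\|d_k\|+\lambda\|G_k(y_k)\|$ and $\alpha_k\to0$, the sequence $(d_k)$ is bounded.
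\end{proof}

\begin{remark}\label{rem:II}
Under rule (II) we have $|m_k|_X\le2\lambda M$, so the proof of Theorem~\ref{th:upper}(a) applies with $\kappa=2M$. Hence, in cases (a)--(c), every choice $\alpha_k=O(\eta_k)$ gives $\dist(\hat y_k,X^\star)\to0$. For \eqref{eq:exp}, both gaps at $\hat y_k$ are at most $O(k^{-1/2}\ln k)$. With the entropy on a product of simplices, as in the portfolio experiment of \cite{CHF}, the two rules generate the same $w_k'$, $y_k$ and $x_k$. Indeed, these points lie in the relative interior of $X$, and by induction the two momenta differ by a vector orthogonal to $X-X$.
\end{remark}

\section{Worst-case instances}\label{sec:lower}

In this section we use rule (I), the entropy, and
\begin{equation}\label{eq:eta}
\eta_k=\eta_0(k+1)^{-b},\qquad 0<b<1.
\end{equation}
The operators will be constant. Consequently every $\lambda>0$ is admissible, $y_k=x_{k+1}$, and the auxiliary projection plays no role. The entries of $d_k$ are the increments of the logarithms of the coordinates of $x_k$. We need two facts about scalar recursions.

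\begin{lemma}\label{lem:scalar}
Let $c>0$.
\begin{enumerate}
\item[(a)] If $q_{j+1}\le\alpha_jq_j-c$ for $j_0\le j<j_1$, then $q_{j_0+1}+\dots+q_{j_1}\le q_{j_0}^+-c(j_1-j_0)$.
\item[(b)] If $p_0=0$ and $p_{j+1}\le\alpha_jp_j+c\eta_j$ for all $j$, then $p_{j+1}\le c\eta_j\min\{4,1+8\alpha_j\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By induction, $q_{j_0+i}\le2^{-i}q_{j_0}^+-c$ for $1\le i\le j_1-j_0$.

(b) Since $\eta_{j-i}\le(i+1)\eta_j$, we have $p_{j+1}\le c\sum_{i=0}^j2^{-i}\eta_{j-i}\le4c\eta_j$. Hence $p_j\le8c\eta_j$, and one more use of the recursion gives the other bound.
\end{proof}

\subsection{Sharpness of the optimality bound}

For given $\lambda$ and parameter sequences, let $\mathcal W_k$ be the supremum of $\Gap(\hat y_k,H,Q)$ over all instances in $\R^n$, with any kernel, such that $M_F\le1$, $M_H\le2$ and $R\le3+\ln n$.

\begin{theorem}\label{th:sharp}
Let $n\ge4$, and let $\alpha_k=\alpha_0(k+1)^{-a}$ with $\alpha_0>0$ and $b<a<1$. Then, as $k\to\infty$,
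\[
(n-3-o(1))\frac{A_k}{E_k}\le\mathcal W_k\le(n+1+o(1))\frac{A_k}{E_k}.
\]
In particular, $\mathcal W_k=\Theta(k^{b-a})$. The lower bound is attained with the entropy, constant operators and a polytope depending on $k$. On the same instances,
\[
\Gap(\bar y_k,H,Q)\ge\frac{n-3-o(1)}{k}\sum_{j<k}\frac{\alpha_j}{\eta_j}.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:upper}(b), since $A_k\to\infty$. For the lower bound, fix a large $k$ and put $N:=n-3$. All implied constants below are independent of $k$.

\emph{Step 1: the instance.} Write $x=(u,v^1,\dots,v^N,s,t)$ and take
\[
F=(0,1,\dots,1,0,0),\quad H=\Big(-1,0,\dots,0,\frac1k,\frac2k\Big),\quad x_0=\Big(\frac1{N+1},\dots,\frac1{N+1},1,1\Big).
\]
The pair $(s,t)$ serves as a clock, a device also used in \cite{VSSK}. Without constraints it would follow $(\bar s_j,\bar s_j^2)$, where $\bar s_j:=e^{-\tau_j}$, $\tau_{-1}=\tau_0=0$ and
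\[
\tau_{j+1}-\tau_j=\alpha_j(\tau_j-\tau_{j-1})+\lambda\eta_j/k.
\]
Since $\lambda\eta_j/k\le\tau_{j+1}-\tau_j\le2\lambda\eta_0/k$, the numbers $\bar s_0,\dots,\bar s_k$ are separated by at least a constant multiple of $k^{-2}$. Define the affine functions
\[
h_l(s,t):=k^{-5}-(t-2\bar s_ls+\bar s_l^2).
\]
For $0\le j,l\le k$, the value $h_l(\bar s_j,\bar s_j^2)=k^{-5}-(\bar s_j-\bar s_l)^2$ equals $k^{-5}$ if $j=l$, and is at most $-k^{-5}$ otherwise.

Let $P:=\lceil k^{(1+a)/2}\rceil$ and $r_*:=\lfloor k/P\rfloor-1$. Let $i(r)\in\{1,\dots,N\}$ be congruent to $r$ modulo $N$. Define $X\subset\R^n_+$ by $s\le2$, $t\le2$ and
\[
u+\sum_{i=1}^Nv^i\le1,\qquad v^{i(r)}\ge k^{-8}h_{rP}(s,t)\quad(1\le r\le r_*).
\]
We call these last constraints the \emph{roof} and the \emph{floors}. We have $x_0\in X^\circ$ and $\tilde x:=(1,0,\dots,0,1,1)\in Q$. Moreover, $M_F\le1$, $M_H\le1+6/k$ and $R\le3+\ln(N+1)$.

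Put $p_j:=\ln(u_j/u_{j-1})$ and $q^i_j:=\ln(v^i_j/v^i_{j-1})$. The KKT conditions for \eqref{eq:xi} include
\begin{equation}\label{eq:kkt1}
p_{j+1}=\alpha_jp_j+\lambda\eta_j-\sigma_j,\qquad q^i_{j+1}=\alpha_jq^i_j-\lambda-\sigma_j+\nu^i_j.
\end{equation}
Here $\sigma_j\ge0$ is the multiplier of the roof, and $\nu_j^i\ge0$ is the sum of the multipliers of the floors on $v^i$.

\emph{Step 2: each floor acts at one time only.} By Theorem~\ref{th:upper}(c), $D(x_0,x_j)=O(k)$ for $j\le k$. Hence the logarithms of all coordinates of $x_j$ are $O(k)$, and \eqref{eq:kkt1} gives $\nu^i_j=O(k)$ for $j<k$. The floors therefore add only $O(k^{-7})$ to the recursions for the increments of $\ln s_j$ and $\ln t_j$. Since $\alpha_j\le1/2$,
\[
\ln s_j=-\tau_j+O(k^{-6}),\qquad \ln t_j=-2\tau_j+O(k^{-6})\qquad(j\le k),
\]
as long as $s\le2$ and $t\le2$ are inactive. Neither of these can become active for a first time, because its multiplier would only decrease the corresponding logarithm.

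It follows that $h_{rP}(s_j,t_j)$ is at least $k^{-5}/2$ for $j=rP$, and negative for all other $j\le k$. Thus floor $r$ is inactive at $x_j$ for $j\ne rP$, and
\begin{equation}\label{eq:lift}
v^{i(r)}_{rP}\ge k^{-13}/2.
\end{equation}

\emph{Step 3: the effect of one floor.} Let $N<r\le r_*$, $i=i(r)$, $T=rP$ and $T'=T-NP$. By \eqref{eq:lift} at time $T'$, we have $q^i_{T'+1}\le O(\ln k)$. Since $\nu^i_j=0$ for $T'+1\le j\le T-2$, Lemma~\ref{lem:scalar}(a) gives
\[
\ln v^i_{T-1}\le-\lambda NP+O(\ln k).
\]
Now \eqref{eq:lift} at time $T$ yields $q^i_T\ge\lambda NP-O(\ln k)$, while $p_T\le O(1)$ by Lemma~\ref{lem:scalar}(b). Subtracting the equations in \eqref{eq:kkt1} cancels $\sigma_T$ and gives
\[
q^i_{T+1}-p_{T+1}\ge\alpha_T(q^i_T-p_T)-\lambda(1+\eta_T).
\]
As $\ln(v^i_T/u_T)\ge-O(\ln k)$, we conclude that
\begin{equation}\label{eq:kick}
-\ln u_{T+1}\ge\ln(v^i_{T+1}/u_{T+1})\ge\lambda NP\alpha_T-O(\ln k).
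\end{equation}
The main term dominates, because $P\alpha_T\ge\alpha_0k^{(1-a)/2}$.

\emph{Step 4: adding up the losses.} Fix $\eps\in(0,1)$ and let $J_r:=\lfloor(1-\eps)NP\alpha_T/\eta_T\rfloor$. Uniformly in $r$, we have $J_r\to\infty$. We also have $J_r=o(P)$, since $T\ge P$ and $a>b$. The blocks $T\le j<T+J_r$ are therefore disjoint subsets of $[0,k)$, and $\eta_j=(1-o(1))\eta_T$ on each of them. For $j$ in such a block, \eqref{eq:kick} and Lemma~\ref{lem:scalar}(b) give, for large $k$,
\[
\ln u_{j+1}\le-\lambda NP\alpha_T+O(\ln k)+(1+8\alpha_T)\lambda\eta_TJ_r\le\ln\eps.
\]
Since $u\le1$ on $X$ and $P=o(k)$, we obtain
\[
\sum_{j<k}\eta_j(1-u_{j+1})\ge\big((1-\eps)^2-o(1)\big)N\sum_{r=N+1}^{r_*}P\alpha_{rP}=\big((1-\eps)^2-o(1)\big)NA_k.
\]
Finally,
\[
\Gap(\hat y_k,H,Q)\ge\ip{H}{\hat y_k-\tilde x}\ge\frac1{E_k}\sum_{j<k}\eta_j(1-u_{j+1})-\frac3k,
\]
and $1/k=o(A_k/E_k)$. As $\eps$ is arbitrary, the bound for $\mathcal W_k$ follows. Counting the same blocks with unit weights gives
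\[
\sum_{j<k}(1-u_{j+1})\ge\big((1-\eps)^2-o(1)\big)N\sum_{j<k}\alpha_j/\eta_j,
\]
which proves the bound for $\bar y_k$.
\end{proof}

\subsection{Selection of the worst equilibrium}

When $\alpha_k/\eta_k$ does not vanish, the recovery from one dual jump can last long enough for $F$ to prepare a larger one. A single planar instance then fails for all time.

\begin{theorem}\label{th:wrong}
Suppose that $\inf_k\alpha_k/\eta_k>0$, and let $\lambda>0$. There are a compact convex set $X\subset\R^2_+$ and $h>0$ such that the following statements hold for the entropy, $F=(0,1/\lambda)$, $H=(-h,0)$ and $x_0=(1/2,1/2)$.
\begin{enumerate}
\item[(a)] We have $Q=[0,t]\times\{0\}$ and $X^\star=\{(t,0)\}$ for some $t\ge3/4$.
\item[(b)] Both means converge to $(0,0)$, the maximizer of $\ip{H}{\cdot}$ on $Q$. More precisely,
\[
\|\bar y_k\|+\|\hat y_k\|=O(k^{b-1}\ln^3k).
\]
\end{enumerate}
\end{theorem}

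\begin{proof}
Choose $\gamma>0$ with $\alpha_k\ge20\gamma(k+1)^{-b}$ for all $k$. Choose $T_*$ such that, for all $T\ge T_*$ and with $\Lambda:=\gamma(T+1)^{1-b}$,
\begin{equation}\label{eq:Tstar}
\gamma(T/40)^{1-b}+\ln(12T^2)\le\Lambda,\qquad \frac{7T}8-3\Lambda-8\ge\frac{T+1}4,\qquad\Lambda\ge10.
\end{equation}
Put $\eps_j:=\lambda h\eta_j$, and take $h$ so small that $\eps_0\le1/4$ and
\begin{equation}\label{eq:h}
\frac{4\eps_0}{1-b}\le\min\big\{T_*^{b-1}\ln(3/2),\ 40^{b-1}\gamma\big\}.
\end{equation}
We will construct nested intervals $[l_i,l_i+\delta_i]$, starting from $[3/4,1]$, and take $X=\bigcap_iX_i$, where
\[
X_i:=\big\{(u,v)\in\R^2_+ \mid u+v\le2,\ \ v\ge\delta_{i'}^2(u-l_{i'}-\delta_{i'})\text{ for }0\le i'\le i\big\}.
\]
As before, the first constraint is the roof and the others are the floors.

\emph{Step 1: estimates valid on every $X_i$.} Put $p_j:=\ln(u_j/u_{j-1})$ and $q_j:=\ln(v_j/v_{j-1})$. The KKT conditions for \eqref{eq:xi} are
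\begin{equation}\label{eq:kkt2}
p_{j+1}=\alpha_jp_j+\eps_j-\sigma_j-\nu_j',\qquad q_{j+1}=\alpha_jq_j-1-\sigma_j+\nu_j,
\end{equation}
with $\sigma_j,\nu_j,\nu_j'\ge0$. Here $\sigma_j=0$ unless $u_{j+1}+v_{j+1}=2$, and $\nu_j=\nu_j'=0$ if $u_{j+1}\le l_i+\delta_i$. With $r_j:=q_j-p_j$, Lemma~\ref{lem:scalar}(b) and \eqref{eq:kkt2} give
\begin{equation}\label{eq:pr}
p_{j+1}\le4\eps_j\le1,\qquad r_{j+1}\ge\alpha_jr_j-2.
\end{equation}
In particular, $r_j\ge-4$ for all $j$.

We also have $q_j\ge-4$, by induction. If $\sigma_j=0$, the induction step is immediate from \eqref{eq:kkt2}. If $\sigma_j>0$, then $u_{j+1}+v_{j+1}\ge u_j+v_j$, so $p_{j+1}\ge0$ or $q_{j+1}\ge0$, and hence $q_{j+1}\ge\min\{0,r_{j+1}\}\ge-4$. Since $v_j\le2$, it follows that
\begin{equation}\label{eq:q}
\ln v_j\ge-4j-1,\qquad -4\le q_j\le4j.
\end{equation}

\emph{Step 2: the induction.} We construct times $k_i$ such that the run on $X_i$ satisfies
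\begin{enumerate}
\item[(P1)] $v_j\ge\frac12\delta_i^2(u_j-l_i)$ for all $j\le k_i$;
\item[(P2)] $\ln(2u_{k_i})\le-\gamma k_i^{1-b}$;
\item[(P3)] $\ln(1/(4\delta_i))\le\gamma k_i^{1-b}$;
\item[(P4)] $q_{k_i}\le1+3\ln(1/\delta_i)$.
\end{enumerate}
These hold for $i=0$ with $k_0=0$. Assume them for $i$, and consider the whole run on $X_i$.

The set of $l$ such that $l<u_j<l+\delta_i/(4j^2)$ for some $j\ge1$ has measure at most $\pi^2\delta_i/24<\delta_i/2$. Pick $l\in[l_i,l_i+\delta_i/2]$ outside this set. Let $T$ be the first index after $k_i$ with $u_T>l$. No floor is active at $x_j$ for $k_i<j<T$, so Lemma~\ref{lem:scalar}(a) gives
\begin{equation}\label{eq:decay}
\ln v_j\le1+q_{k_i}^+-(j-k_i)\qquad(k_i\le j<T).
\end{equation}
The index $T$ is finite. Otherwise, by \eqref{eq:decay}, all multipliers would eventually vanish. The negative part of $p_j$ would then decay geometrically, and $\sum_j\eps_j=\infty$ would force $u_j\to\infty$.

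By (P2), \eqref{eq:pr} and $u_T>3/4$,
\[
\ln(3/2)+\gamma k_i^{1-b}\le\ln(u_T/u_{k_i})\le\frac{4\eps_0}{1-b}T^{1-b}.
\]
So \eqref{eq:h} gives $T\ge\max\{T_*,40k_i\}$. Define
\[
k_{i+1}:=T+1,\qquad l_{i+1}:=l,\qquad \delta_{i+1}:=\delta:=\frac{\delta_i}{12T^2}.
\]
The choice of $l$ ensures that $u_T\ge l+3\delta$ and $l+3\delta<l_i+\delta_i\le1$. Property (P3) for $i+1$ follows from the first inequality in \eqref{eq:Tstar}.

\emph{Step 3: the new floor lifts $v$.} The points $x_0,\dots,x_{T-1}$ satisfy the new floor, by (P1) for $j\le k_i$ and because $u_j\le l$ for the other indices. Hence the runs on $X_i$ and $X_{i+1}$ agree up to time $T-1$. Let $(u_T',v_T')$ be the next iterate on $X_{i+1}$. We claim that
\begin{equation}\label{eq:claim}
u_T'\ge l+2\delta.
\end{equation}

Suppose not. Then the old floors are inactive at this point. The new floor is active, since otherwise the point would also be the minimizer over $X_i$, which has $u_T\ge l+3\delta$. Thus $v_T'<1$ and the roof is inactive. By \eqref{eq:kkt2} and \eqref{eq:q}, the multiplier of the new floor is
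\[
\nu=\ln v_T'-\ln v_{T-1}-\alpha_{T-1}q_{T-1}+1\le4T.
\]
Comparing the first equation of \eqref{eq:kkt2} for the two runs, we get $\ln(u_T/u_T')\le\nu\delta^2\le4T\delta^2<\delta$. On the other hand,
\[
\ln\frac{u_T}{u_T'}\ge\ln\frac{l+3\delta}{l+2\delta}\ge\frac{\delta}{l+3\delta}\ge\delta.
\]
This contradiction proves \eqref{eq:claim}.

From now on we consider the run on $X_{i+1}$ and drop the primes. The new floor and \eqref{eq:claim} give
\begin{equation}\label{eq:vT}
v_T\ge\max\big\{\delta^3,\tfrac12\delta^2(u_T-l)\big\}.
\end{equation}
Since $v_{T+1}\le2$, this proves (P4) for $i+1$.

\emph{Step 4: inertia pushes $u$ down.} By \eqref{eq:vT} and (P3) for $i+1$, we have $\ln v_T\ge-3\Lambda-5$. By \eqref{eq:q} and \eqref{eq:decay},
\[
\ln v_{T-1}\le2+5k_i-T\le2-7T/8.
\]
Together with $p_T\le1$ and \eqref{eq:Tstar}, these give $r_T\ge(T+1)/4$. By \eqref{eq:pr} and the choice of $\gamma$, we get $r_{T+1}\ge5\Lambda-2$. Therefore
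\[
\ln(v_{T+1}/u_{T+1})=\ln(v_T/u_T)+r_{T+1}\ge(-3\Lambda-6)+(5\Lambda-2)=2\Lambda-8.
\]
Hence $\ln(2u_{T+1})\le10-2\Lambda\le-\Lambda$, which is (P2) for $i+1$.

It remains to check (P1). It is inherited for $j\le k_i$ and follows from \eqref{eq:vT} for $j=T$. For the other $j\le T+1$ it holds because $u_j\le l$. The induction is complete.

\emph{Step 5: the limit instance.} The runs on $X_i,X_{i+1},\dots$ agree up to time $k_i$. Their common iterates lie in $X$, so they are also the iterates on $X$. Statement (a) holds with $t=\lim_i(l_i+\delta_i)$.

Let $k\ge2$. Since $k_{i+1}\ge40k_i$, only $O(\ln k)$ indices $i$ have $k_i\le k$, and for them $\ln(1/\delta_i)=O(\ln^2k)$. By (P4) and \eqref{eq:decay}, there is a constant $C$ such that, for these $i$,
\[
\ln v_j\le C\ln^2k-(j-k_i)\qquad(k_i\le j\le k_{i+1}-2).
\]
As $v_j\le2$, this gives $\sum_{j\le k}v_j=O(\ln^3k)$. It also shows that all multipliers in \eqref{eq:kkt2} vanish on the block $k_i+C\ln^2k\le j\le k_{i+1}-3$. On this block, the inequalities $1-1/z\le\ln z\le z-1$ give
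\[
\eps_ju_j=u_jp_{j+1}-\alpha_ju_jp_j\le(u_{j+1}-u_j)-\alpha_j(u_j-u_{j-1}).
\]
By Abel's inequality, the right-hand side sums to at most $2+2\alpha_0\le3$ over any interval of indices. There are $O(\ln k)$ blocks, and only $O(\ln^3k)$ indices $j\le k$ lie outside them. Hence $\sum_{j\le k}\eta_ju_j=O(\ln^3k)$.

Since $y_j=x_{j+1}$ and $\eta_j\le2\eta_{j+1}$, we get $\sum_{j<k}\eta_j\|y_j\|=O(\ln^3k)$. Both $\|\bar y_k\|$ and $\|\hat y_k\|$ are at most this sum divided by $k\eta_k$, which proves (b).
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\eta_k$ be given by \eqref{eq:eta}, and suppose that $\alpha_k/\eta_k$ is monotone. Under rule (I), $\dist(\hat y_k,X^\star)\to0$ for every instance if and only if $\alpha_k/\eta_k\to0$. For $\alpha_k=\alpha_0(k+1)^{-a}$ with $\alpha_0,a>0$, the condition is $a>b$.
\end{corollary}

\begin{proof}
If $\alpha_k/\eta_k\to0$, then $A_k/E_k\to0$ and Corollary~\ref{cor:select} applies. Otherwise $\inf_k\alpha_k/\eta_k>0$ and Theorem~\ref{th:wrong} applies.
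\end{proof}

\begin{remark}
Theorems~\ref{th:sharp} and~\ref{th:wrong} do not contradict \cite{CHF}, because our sets have infinite Bregman diameter. Theorem~\ref{th:wrong} does cover the parameters \eqref{eq:exp}. For these parameters, Remark~\ref{rem:II} shows that the same problem is solved by the Euclidean method and by the entropic method with rule (II). It also shows that the set in Theorem~\ref{th:wrong} cannot be a polygon, although $O(\ln k)$ sides suffice to reproduce its first $k$ iterations.
\end{remark}

\section{Conclusions}\label{sec:concl}

Vanishing inertia in the dual space does not prevent feasibility, but it competes with the regularization for the selection of the solution. For power-law parameters with $b<a<1$, its worst-case cost is about $nA_k/E_k$. When $\alpha_k/\eta_k$ stays away from zero, it can reverse the selection. The cause is the reaction of the constraints contained in $d_k$, and removing that reaction reduces the cost to second order. We have not determined the exact constant between $n-3$ and $n+1$, nor whether the term $\sum_j\alpha_j^2$ in \eqref{eq:second} is necessary for general kernels. Our lower bounds hold for both means, whereas our upper bounds on the optimality gap concern the $\eta$-weighted mean only.

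\end{document}
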